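\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}

\title{Converse Embedding Principle of Loss Landscape\\ of Tanh Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

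\begin{document}
\maketitle

\begin{abstract}
The embedding principle says that every critical point of a narrow neural network reappears in all wider networks. We ask what other critical points a wide network has, and prove a converse. Consider bias-free two-layer tanh networks with unregularized squared loss. For almost every training set of size $n$, every critical point of positive loss, at every width, comes from a nondegenerate critical point of width at most $n-1$ by splitting neurons and adding silent ones. All widths together have only finitely many such critical functions, and we compute the Hessian's degeneracy and index at all these points. The width bound is optimal up to a factor of about two when $n$ is large compared with the input dimension $d$. With biases, we prove finiteness and exact degeneracy up to width $(n-d-4)/2$. For any depth, loss and labels, and almost all inputs, we prove that at a critical point the nonconstant first-layer neurons receiving an error signal take a bounded number of values, independent of all widths. The main tool is Ax's theorem on the transcendence of exponentials.
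\end{abstract}

\section{Introduction}

A basic aim of the theory of neural networks (NNs) is to describe how the critical points of the training loss are organized. Zhang, Zhang, Luo and Xu \cite{ep} showed that splitting a neuron preserves criticality, so a wide NN inherits the critical points of all narrower ones. Their experiments suggest much more. A tanh NN of width $500$ stalls at a function that a single neuron represents. Hundreds of runs of small NNs produce a short list of critical functions, which they arrange in a diagram. The number of zero Hessian eigenvalues equals the number of added neurons. They suggest that a wide NN which stagnates may always be close to a much narrower one.

The embedding principle does not imply these observations. It constructs some critical points and leaves room for others, including new ones at every width in which all neurons differ. In this work we show that the hierarchy ends. For bias-free two-layer tanh NNs and almost every training set, the result can be stated informally as follows.

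\medskip
\emph{\textbf{Converse embedding principle}: on $n$ samples, every critical point of any width either fits the data exactly or, apart from silent neurons, is embedded from one of finitely many nondegenerate critical points of width less than $n$.}
\medskip

The statement is exact. Neurons with nonzero output weight coincide, up to sign, in fewer than $n$ groups, and the wide and narrow NNs agree on all inputs. There is no regularization and no assumption on initialization. We also prove weaker converses for NNs with biases and for the first layer of deep NNs.

The difficulty is overparameterization. The usual genericity argument perturbs the labels and applies Sard's theorem. Labels supply only $n$ directions, and inputs only $nd$ more, while the width is unbounded. We use Ax's theorem \cite{ax} to obtain the missing directions. It lets us treat the activation of each neuron on each sample as independently perturbable, except where the pre-activations satisfy linear relations with rational coefficients. The main step is a dimension count showing that, at a critical point for generic data, distinct neurons satisfy no such relation.

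\section{Related works}

Neuron splitting goes back to Fukumizu and Amari \cite{fa} and was developed in \cite{ep,eplong,simsek}. For two-layer NNs, \cite{zzl} describes the critical points that represent a \emph{given} critical function and shows that silent neurons produce saddles. Ding, Li and Sun \cite{dls26} decide which points of a split plateau are minima, under conditions on a per-neuron curvature matrix. These works take the underlying critical function as input. We bound its width, show that there are finitely many, and prove that the nondegeneracy conditions hold for almost all data. Our bias-free model is the one used in \cite{zzl,dls26}.

The closest earlier result is due to Sontag \cite{sontag}. He proved that a two-layer tanh NN has finitely many critical functions for generic data, provided the number of samples exceeds roughly twice the number of parameters. This covers widths up to about $n/(2d)$. We cover every width without biases, and widths up to about $(n-d)/2$ with biases. Morse properties of regularized losses are studied in \cite{bcl}.

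It is known that a critical point whose hidden features span $\R^n$ is a global minimum \cite{nh}, and that suboptimal local minima nevertheless exist at all widths \cite{dls22}. The first fact bounds the rank of the features at a non-global critical point, but not the number of distinct neurons. Width reductions of Carath\'eodory type, as in \cite{op}, construct another NN that agrees with the given one on the sample. They do not show that the given NN is narrow.

Two recent papers do bound the number of distinct neurons. Tansley and Cartis \cite{tc} give a width-independent bound, also for the first layer of deep NNs, assuming weight decay and nondegeneracy of each neuron. Zimmermann et al.\ \cite{zim} treat planar ReLU teacher--student problems with positive weights. We need neither weight decay nor a nondegeneracy assumption.

The use of o-minimality for uniform finiteness follows \cite{sontag,tc}. Comparing transcendence degree with rational dimension is a standard way to apply Ax's theorem in model theory \cite{zilber,kirby}.

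\section{Main results}

This section describes the results informally. Section~\ref{sec:formal} gives the precise statements, and the Appendix gives all proofs.

\subsection{Characteristics of the converse embedding principle}

\begin{assumption*}
Unless stated otherwise, the NN has two layers, tanh activation, scalar output and no biases, and the loss is the squared error on $n$ samples in $\R^d\times\R$. ``Almost every'' refers to Lebesgue measure on the inputs and labels.
\end{assumption*}

\begin{definition}
A critical point is \emph{non-interpolating} if its loss is positive. Its \emph{degree of degeneracy} and its \emph{index} $\ind$ are the numbers of zero and negative eigenvalues of its Hessian. We also write $\ind$ for the number of negative eigenvalues of any symmetric matrix. A neuron is \emph{silent} if its output weight is zero.
\end{definition}

\begin{theorem*}[\textbf{finite diagram, informal Theorem~\ref{thm:main}}]
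For almost every training set there is a finite list $\cD$ of nondegenerate critical points of width at most $n-1$. At every width, the non-interpolating critical points are exactly those obtained from $\cD$ by splitting neurons and adding silent neurons on an explicit zero set.
\end{theorem*}

Splitting is also the only source of degeneracy when no neuron is silent.

\begin{theorem*}[\textbf{exact degeneracy, informal Theorem~\ref{thm:hess}}]
If such a critical point has width $m$, has no silent neuron and comes from width $k$, then its degree of degeneracy is exactly $m-k$. Its index is given by an explicit formula.
\end{theorem*}

Thus the lower bound of \cite[Theorem 2]{ep} is generically an equality. Theorem~\ref{thm:bias} proves the same with biases for $k\le(n-d-4)/2$. Corollary~\ref{cor:stag} treats approximate critical points, with a tolerance independent of the width. A qualitative converse holds much more generally.

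\begin{theorem*}[\textbf{first-layer condensation at any depth, informal Theorem~\ref{thm:deep}}]
For almost all inputs, consider a critical point of an NN with a tanh first layer, of any depth and widths, with or without biases, for any labels and loss. The nonconstant first-layer neurons that receive a nonzero error signal take at most $N(n,d)$ distinct values.
\end{theorem*}

\subsection{Sharpness}

The linear bound in Theorem~\ref{thm:main} has the right order, and it fails badly for special labels.

\begin{prop}\label{prop:sharp}
(i) If $1\le k\le(n-d)/2$, then on a nonempty open set of training sets some non-interpolating critical function has minimal width $k$.

(ii) If $n=d+1=3q$, then for almost all inputs there are labels for which some non-interpolating critical function has minimal width $2^{q-1}$.
\end{prop}

Interpolating points must be excluded as well, since in an overparameterized NN they form manifolds of large dimension \cite{cooper}.

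\section{Preliminaries}

\subsection{Neural networks}

Let $X\in\R^{n\times d}$ have rows $x_i$, and let $y\in\R^n$ be the labels. We use two models:
\[
\text{(M0)}\quad f_\theta(x)=\sum_{j=1}^m a_j\tanh(w_j\cdot x),\qquad
\text{(M1)}\quad f_\theta(x)=a_0+\sum_{j=1}^m a_j\tanh(w_j\cdot x+b_j).
\]
Model (M1) is the two-layer model of \cite{ep}. A linear change of parameters turns it into the logistic NN. Put $v=w$ and $\tX=X$ in (M0), and $v=(w,b)$ and $\tX=[X,\one]$ in (M1). With $\circ$ the entrywise product, write
\[
t(v)=\tanh(\tX v),\qquad g(v)=\one-t(v)\circ t(v),\qquad t_j=t(v_j),\qquad g_j=g(v_j).
\]
The \emph{feature matrix} $\Phi$ has columns $t_1,\dots,t_m$, together with $\one$ in (M1).

An NN is \emph{irreducible} if $a_j\ne0$ and $w_j\neq0$ for all $j\ge1$, and $v_j\ne\pm v_l$ for $j\ne l$. Permuting neurons and replacing $(a_j,v_j)$ by $(-a_j,-v_j)$ are the \emph{trivial symmetries}. A \emph{splitting} replaces each neuron $(a_j,v_j)$ by one or more neurons with input weight $v_j$ and nonzero output weights summing to $a_j$. We allow width zero.

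\subsection{Loss function}

Let $r=(f_\theta(x_i)-y_i)_i$ and $R(\theta)=\frac12|r|^2$. Define $\varphi_r(v)=r\cdot t(v)$, so that
\[
\nabla\varphi_r(v)=\tX^\top(r\circ g(v)),\qquad
B(v):=\nabla^2\varphi_r(v)=-2\tX^\top\diag\big(r\circ t(v)\circ g(v)\big)\tX .
\]
Write $B_j=B(v_j)$. The gradient of the loss is
\begin{equation}\label{eq:grad}
\partial_{a_j}R=\varphi_r(v_j),\qquad \nabla_{v_j}R=a_j\nabla\varphi_r(v_j),\qquad \partial_{a_0}R=r\cdot\one .
\end{equation}
Its Hessian form in a direction $(\alpha_j,\xi_j)_j$ is
\begin{equation}\label{eq:hess}
\Big|\Phi\alpha+\sum_j a_j\,g_j\circ\tX\xi_j\Big|^2+\sum_j\Big(2\alpha_j\nabla\varphi_r(v_j)\cdot\xi_j+a_j\,\xi_j^\top B_j\xi_j\Big).
\end{equation}

\section{Critical reduction}\label{sec:formal}

\begin{definition}[\textbf{node, configuration}]
A \emph{node} of $r\neq0$ is a point $v$ with $w\ne0$, $\varphi_r(v)=0$ and $\nabla\varphi_r(v)=0$. A \emph{configuration} of size $k$ is a non-interpolating critical point of width $k$ whose input weights are nodes of its residual and are distinct up to sign. Its output weights may vanish.
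\end{definition}

By \eqref{eq:grad}, every irreducible non-interpolating critical point is a configuration. More generally, for a subspace $\Delta\subseteq\R^n$ put
\[
\cN(\Delta)=\big\{v:\ w\ne0,\ \ t(v)\perp\Delta,\ \ \tX^\top(e\circ g(v))=0\text{ for some }e\in\Delta\setminus\{0\}\big\}.
\]
The nodes of $r$ form the set $\cN(\R r)$.

\begin{lemma}[\textbf{finitely many nodes}]\label{lem:finite}
There is a number $N(n,d)$ with the following property. If the entries of $X$ are algebraically independent over $\Q$, as they are for almost every $X$, then $|\cN(\Delta)|\le N(n,d)$ for every $\Delta$, with or without biases.
\end{lemma}

The next proposition is the core of the paper.

\begin{prop}[\textbf{configurations are regular}]\label{prop:key}
For almost every $(X,y)$, every configuration in \emph{(M0)}, and every configuration of size $k\le(n-d-4)/2$ in \emph{(M1)}, has the following properties:
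\begin{enumerate}
\item[(R1)] the columns of $\Phi$ are linearly independent;
\item[(R2)] $a_1,\dots,a_k$ are nonzero;
\item[(R3)] $B_1,\dots,B_k$ are invertible;
\item[(R4)] the Hessian of $R$ is invertible;
\item[(R5)] in \emph{(M0)}, $\nabla\varphi_r(0)=X^\top r\ne0$.
\end{enumerate}
\end{prop}

\begin{theorem}[\textbf{finite diagram}]\label{thm:main}
Consider \emph{(M0)} with any $n,d\ge1$. Let $\cD$ be the set of irreducible non-interpolating critical points of all widths, up to trivial symmetries. For almost every $(X,y)$:

(i) $\cD$ is finite. Each $\vartheta=(a_j,w_j)_{j\le k}\in\cD$ is nondegenerate and has $k\le n-1$. Its matrices $B_j$ are invertible, and the nodes of its residual are exactly $\pm w_1,\dots,\pm w_k$.

(ii) A parameter $\theta$ of any width is a non-interpolating critical point if and only if, up to trivial symmetries, it consists of a splitting of some $\vartheta\in\cD$ and of silent neurons $(0,w)$ with $\varphi_r(w)=0$. Here $r$ is the residual of $\vartheta$.
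\end{theorem}

\begin{theorem}[\textbf{exact degeneracy and index}]\label{thm:hess}
In Theorem~\ref{thm:main}(ii), let $a_{j1},a_{j2},\dots$ be the weights into which $a_j$ is split. Suppose $\theta$ has $m'$ non-silent neurons, $s_1$ silent neurons that are not at nodes, and $s_2$ silent neurons at nodes. Then its degree of degeneracy is
\[
(m'-k)+(d-1)s_1+(d+1)s_2,
\]
and
\[
\ind\theta=\ind\vartheta+s_1+\sum_{j=1}^k\Big(\sum_l\ind(a_{jl}B_j)-\ind(a_jB_j)\Big).
\]
It is a local minimum if and only if $s_1=s_2=0$ and $\ind\theta=0$.
\end{theorem}

\begin{cor}[\textbf{stagnation implies condensation}]\label{cor:stag}
Consider \emph{(M0)}. For almost every $(X,y)$ and all $K,\eps>0$ there is $\eta>0$, independent of the width, with the following property. Suppose that $\theta=(a'_l,w'_l)_l$ satisfies
\[
\sum_l|a'_l|\le K,\quad \max_l|w'_l|\le K,\quad R(\theta)\ge\eps,\quad
\sum_l\big(|a'_l|\,|\partial_{a'_l}R|+|\nabla_{w'_l}R|\big)\le\eta .
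\]
Then some $\vartheta=(a_j,w_j)_j\in\cD$ satisfies $\sup_{|x|\le K}|f_\theta(x)-f_\vartheta(x)|\le\eps$. Moreover, the neurons of $\theta$ at distance at least $\eps$ from all $\pm w_j$ have total absolute output weight at most $\eps$.
\end{cor}

\begin{theorem}[\textbf{networks with biases}]\label{thm:bias}
Consider \emph{(M1)}. For almost every $(X,y)$, the irreducible non-interpolating critical points of width $k\le(n-d-4)/2$ are finite in number and nondegenerate. Every splitting of such a point to width $m$ has degree of degeneracy exactly $m-k$, and its index is given by Theorem~\ref{thm:hess} with $s_1=0$.
\end{theorem}

For the last result, take a fully-connected NN of any depth $L\ge2$, any widths and any output dimension, with biases in all layers or in none. Its first hidden layer has tanh activation. The labels, the other activations and the loss are arbitrary, provided the last two are $C^2$. Let $Z\in\R^{n\times m_2}$ hold the second-layer pre-activations, which are the outputs if $L=2$, and let $E=\partial R/\partial Z$. A first-layer neuron with outgoing weights $a_j\in\R^{m_2}$ receives the \emph{error signal} $Ea_j\in\R^n$.

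\begin{theorem}[\textbf{first-layer condensation at any depth}]\label{thm:deep}
Let the entries of $X$ be algebraically independent over $\Q$, and let $\theta$ be a critical point.

(i) The first-layer neurons with $w_j\ne0$ and $Ea_j\ne0$ have at most $N(n,d)$ distinct input weights.

(ii) Suppose that $E\ne0$ and the Hessian is positive semidefinite, as it is at a local minimum. Then merging equal first-layer neurons and absorbing the constant ones gives a critical point with the same output function and with fewer than $N(n,d)+n$ first-layer neurons.
\end{theorem}

\begin{remark}
By (i), for almost all inputs and \emph{all} labels, every non-interpolating critical function of (M0) or (M1) has width at most $N(n,d)$. By Proposition~\ref{prop:sharp}(ii), no polynomial bound is possible in this generality.
\end{remark}

\section{Conclusion and discussion}

For bias-free two-layer tanh NNs and generic data, the embedding principle and its converse describe all non-interpolating critical points at all widths. A single finite diagram, complete at width $n-1$, determines their output functions, their Hessian signatures and which of them are local minima. Whenever training converges without fitting the data, the limit can be pruned exactly to fewer than $n$ neurons by merging duplicates and deleting silent neurons. This supports the reduction procedure tested in \cite{ep}.

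The results have limits. With biases, we prove nondegeneracy only up to width $(n-d-4)/2$. Beyond that width we have only the non-explicit bound $N(n,d)$, although we expect $n-2$ to be a valid bound for generic labels. For deep NNs we control only the first layer, because the inputs of later layers need not be generic. The proofs use that tanh is a rational function of an exponential, and they do not cover ReLU. Finally, the diagram lists the finite critical points at which training can stall. It does not say which ones are visited, and it does not describe trajectories that diverge.

\appendix
\section{Appendix}

\subsection{Tools}

\paragraph{O-minimality.} ``Definable'' means definable with real parameters in $(\R,+,\cdot,<,\exp)$. This structure is o-minimal and has analytic cell decomposition \cite{wilkie,vdm}. We use the following standard consequences \cite{vdd}.
\begin{enumerate}
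\item[(O1)] A definable set of positive measure has nonempty interior. An infinite definable subset of $\R$ contains an interval. A discrete definable set is finite.
\item[(O2)] If the projection to $\R^p$ of a definable set $A\subseteq\R^p\times\R^q$ has nonempty interior, then $A$ contains the graph of an analytic map on an open ball.
\item[(O3)] The finite members of a definable family of sets have bounded cardinality.
\end{enumerate}

\paragraph{Generic matrices.} If the entries of a matrix $X$ with $d$ columns are algebraically independent over $\Q$, then for every rational subspace $\Lambda$,
\begin{equation}\label{eq:generic}
X^\top\text{ has rank }\min(\dim\Lambda,d)\text{ on }\Lambda,
\end{equation}
over any field containing the entries. Indeed, a suitable minor is a nonzero rational polynomial in the entries.

\paragraph{Independence of neurons.} Let the $v_j$ be distinct up to sign, with $w_j\ne0$. Then the functions $1$, $\tanh(w_j\cdot x+b_j)$ and $\tanh'(w_j\cdot x+b_j)$ of $x$ are linearly independent. We recall the pole argument (cf.\ \cite{f96}). Restrict a vanishing combination to a generic line, and normalize all slopes to be positive. Among the neurons that occur, take one with the largest slope $\omega$, with intercept $b$. Its pole $(\mathrm{i}\pi/2-b)/\omega$ is not a pole of any other neuron that occurs, and its own terms have poles of different orders there. This is a contradiction. The same argument applies to the functions $\tanh(\omega_jx)$, $x\tanh'(\omega_jx)$ and $x^2\tanh''(\omega_jx)$ for distinct $\omega_j>0$. In particular, an irreducible NN has the minimal width for its function.

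\paragraph{Ax's theorem} \cite[Theorem 3]{ax}. \emph{Let $F$ be a field of characteristic zero, and let $\mathfrak D$ be a set of derivations of $F$ with common field of constants $C$. Let $z_1,\dots,z_M\in F$ be $\Q$-linearly independent modulo $C$. Let $u_i\in F^\times$ satisfy $Du_i=u_iDz_i$ for all $D\in\mathfrak D$. Then}
\[
\td_C C(z,u)\ge M+\rank(Dz_i)_{D\in\mathfrak D,\,i\le M}.
\]

Below, $F$ is the fraction field of the real analytic functions on an open ball. Transcendence degrees are over $\R$ unless a base field is shown, and derivations are $\R$-linear. Recall that a derivation can be prescribed freely on algebraically independent elements and then extended to $F$. For a finite family $h$ in $F$, let $\rk(h)$ be the rank over $F$ of its Jacobian.

Let $z=(z_i)$ be a finite family of analytic functions. A \emph{relation} is a rational vector $\lambda$ such that $\lambda\cdot z$ is constant. Let $\Lambda$ be the space of relations and $\ldim(z)$ its codimension. Put
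\[
t_i=\tanh z_i,\qquad g_i=1-t_i^2,\qquad u_i=e^{2z_i}=\frac{1+t_i}{1-t_i}.
\]
An integer relation makes the monomial $u^\lambda$ constant. For any derivation $D$ of $F$ we have
\begin{equation}\label{eq:Dg}
Du_i/u_i=2Dt_i/g_i,\qquad Dg_i=-t_ig_i\,Du_i/u_i .
\end{equation}
Define $\eps_i(D)=Dt_i/g_i-Dz_i$. This vanishes when $D$ is a partial derivative. For an abstract derivation it measures the failure of the chain rule for tanh.

\begin{lemma}\label{lem:ax}
(a) $\td\R(h,z,t)\ge\ldim(z)+\rk(h)$ for every finite family $h$ in $F$.

(b) If a vector $\delta$ over $F$ satisfies $\delta\cdot\eps(D)=0$ for every derivation $D$ of $F$, then $\delta\in\Lambda\otimes F$.
\end{lemma}

\begin{proof}
(a) Ax's theorem for the partial derivatives gives $\td\R(z,t)\ge\ldim(z)+\rk(z)$. At least $\rk(h)-\rk(z)$ members of $h$ have gradients that are independent modulo those of $z$ and $t$. These members are algebraically independent over $\R(z,t)$.

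(b) For an integer relation $\lambda$, both $\lambda\cdot z$ and $u^\lambda$ are constant. So $\eps(D)$ lies in $\Lambda^\perp\otimes F$, which has dimension $\ldim(z)$. The restrictions of derivations to $\R(z,t)$ form an $F$-space of dimension $\td\R(z,t)$, on which $\eps$ is linear. Let $\mathfrak D=\{D:\eps(D)=0\}$. The kernel of $\eps$ on this space has dimension $\rank(Dz_i)_{D\in\mathfrak D}$. Since $\mathfrak D$ contains the partial derivatives, its field of constants is $\R$. Ax's theorem for $\mathfrak D$ now shows that the image of $\eps$ has dimension at least $\ldim(z)$. The image is therefore all of $\Lambda^\perp\otimes F$, and the claim follows.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:finite} and Theorem~\ref{thm:deep}}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
The sets $\cN(\Delta)$ form a definable family in $(X,\Delta)$, so by (O3) it suffices to prove finiteness. Suppose $\cN(\Delta)$ is infinite. By (O1) and (O2) there are a nonconstant analytic arc $v(\tau)$ in $\cN(\Delta)$ and an analytic witness $e(\tau)\in\Delta\setminus\{0\}$. Work in the field $F$ of this interval, where $X$ and $\Delta$ are constant. Put $z=\tX v$ and $\delta=e\circ g\neq0$.

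Let $D$ be any derivation. From $t\perp\Delta$ we get $e\cdot Dt=0$. From $\tX^\top\delta=0$ we get $\delta\cdot Dz=0$. Hence $\delta\cdot\eps(D)=0$, and Lemma~\ref{lem:ax}(b) gives $\delta\in\Lambda\otimes F$. Since $X^\top\delta=0$, \eqref{eq:generic} forces $\dim\Lambda\ge d+1$. Then $X^\top$ has rank $d$ on $\Lambda\cap\one^\perp$, so $w$ is constant. Without biases this is a contradiction.

With biases, $b$ must vary, so $t(w,b)\perp\Delta$ for an interval of values of $b$. Distinct translates of tanh are linearly independent. Hence $\Delta\subseteq\Lambda_0\otimes\R$, where $\Lambda_0$ is the rational space of vectors that sum to zero on each level set of $i\mapsto w\cdot x_i$. Since $g$ is constant on these level sets, also $\delta(\tau)\in\Lambda_0\otimes\R$. The space $X^\top\Lambda_0$ is orthogonal to $w\ne0$, so $X^\top$ has rank less than $d$ on $\Lambda_0$. By \eqref{eq:generic} it is injective there. This contradicts $X^\top\delta=0$.
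\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\Delta$ be the column space of $E$. The gradients with respect to $a_j$ and $v_j$ are $E^\top t_j$ and $\tX^\top(Ea_j\circ g_j)$. Both vanish, so (i) follows from Lemma~\ref{lem:finite}.

For (ii), choose $\alpha$ with $E\alpha\ne0$. Suppose that $w_j\ne0$ and $\sum_lc_lt_l=0$ with $c_j=1$. Moving every $a_l$ to $a_l+\tau c_l\alpha$ changes none of $Z$, $E$ and $R$. The Hessian is positive semidefinite, so this direction lies in its kernel. The derivative of $\nabla_{v_j}R$ in this direction is $\tX^\top(E\alpha\circ g_j)$, which therefore vanishes. Thus $v_j\in\cN(\Delta)$.

For each remaining nonconstant neuron, $t_j$ is not in the span of the other $t_l$. These $t_j$ are linearly independent and lie in $\Delta^\perp$, so there are at most $n-1$ of them. Merging neurons and absorbing constants preserves the output function, $Z$ and $E$. It preserves criticality because the gradient in $v_j$ is linear in $a_j$.
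\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}: an analytic family}

Size $k=0$ is immediate; in (M0) it only requires $X^\top y\ne0$. Fix $k\ge1$, with $n\ge2k+d+4$ in (M1). The data that admit a configuration of size $k$ violating one of (R1)--(R5) form a definable set. It suffices to show that this set is null.

Suppose not. By (O1) and (O2) there are a ball $U$ of data $(X,y)$ and a violating configuration $\theta$ depending analytically on $(X,y)\in U$. Let $F$ be the field of $U$. We will prove (R1)--(R5) over $F$. They then hold at some point of $U$, which is a contradiction.

Let $I=\{i:r_i\ne0\text{ in }F\}$, and renumber the samples so that $I=\{1,\dots,s\}$. \emph{From now on $X$, $\tX$, $\Phi$, $r$, $t_j$, $g_j$ and $z_j=\tX v_j$ are restricted to the rows in $I$.} Derivatives $\partial_y$ are still taken in all $n$ labels. The entries of $X$ are algebraically independent over $\R$, and
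\begin{equation}\label{eq:node}
\Phi^\top r=0,\qquad \tX^\top(r\circ g_j)=0\quad(j\le k).
\end{equation}
In particular the rows of $\tX$ are dependent. So $s\ge d+1$ in (M0), $s\ge d+2$ in (M1), and $\tX$ has full column rank. Put $\rho=\rank_F\Phi$.

\begin{lemma}\label{lem:labels}
The vectors $\partial r/\partial y_i$ span $\ker\Phi^\top$. Moreover,
\begin{equation}\label{eq:rank}
\rk(X,r)\ge sd+s-\rho,\qquad n\le s-\rho+\kappa,
\end{equation}
where $\kappa$ counts the output weights, including $a_0$ in \emph{(M1)}, that are nonzero in $F$.
\end{lemma}

\begin{proof}
Differentiate $\Phi^\top r=0$ in $y$. The terms containing $\partial_yv_j$ vanish by \eqref{eq:node}, so $\Phi^\top\partial_yr=0$.

Let $V=(v_j)_j$. We have $(y_i)_{i\in I}=\Phi'a'-r$, where $\Phi'$ consists of $\rho$ columns of $\Phi$ and $a'\in F^\rho$. Hence $\partial_y(r,V)$ has rank at least $s-\rho$. Its rank equals that of $\partial_yr$. Otherwise, take a point where both ranks are maximal and the inputs are algebraically independent over $\Q$, and fix the inputs. By the constant rank theorem, $V$ would vary along a level set of $r$, contradicting Lemma~\ref{lem:finite}.

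So both ranks equal $s-\rho$, which gives the first two claims. The last follows because, for fixed inputs, all $n$ labels are functions of $r$, $V$ and the output weights.
\end{proof}

Call a set $J$ of neurons \emph{free} if the family $(z_{ij})_{i\in I,j\in J}$ has no nonzero relation. Let $\Phi_J$ be the feature matrix of these neurons. The next lemma turns freeness into nondegeneracy.

\begin{lemma}\label{lem:kernel}
Let $J$ be free and $j\in J$. If vectors $c,\xi$ over $F$ satisfy $B_j\xi=0$ and $\Phi_Jc+g_j\circ\tX\xi=0$, then $c=0$ and $\xi=0$.
\end{lemma}

\begin{proof}
Put $\eta=\tX\xi$. Define $\delta_l=c_l\,r\circ g_l$ for $l\in J\setminus\{j\}$, and
\[
\delta_j=r\circ g_j\circ(c_j\one-2t_j\circ\eta).
\]
By \eqref{eq:node} and $B_j\xi=0$, we have $\tX^\top\delta_l=0$ for all $l\in J$. For a derivation $D$, expand
\[
0=c\cdot D(\Phi_J^\top r)+\xi\cdot D\big(\tX^\top(r\circ g_j)\big).
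\]
The coefficient of $Dr$ is $\Phi_Jc+g_j\circ\eta=0$. What remains is
\[
0=\sum_{l\in J}\delta_l\cdot\big(\eps_l(D)+(D\tX)v_l+\tX Dv_l\big)+(r\circ g_j)\cdot(D\tX)\xi .
\]
The terms in $Dv_l$ vanish. So this reads $\delta\cdot\eps(D)+\langle A,DX\rangle=0$ for a matrix $A$ independent of $D$. Taking partial derivatives in the entries of $X$, for which $\eps(D)=0$, gives $A=0$. Lemma~\ref{lem:ax}(b) and freeness now give $\delta=0$.

Thus $c_l=0$ for $l\in J\setminus\{j\}$, and $c_j=2t_{ij}\eta_i$ for all $i$. Let $c_0$ be the coefficient of $\one$, with $c_0=0$ in (M0). Multiplying $c_0+c_jt_{ij}+g_{ij}\eta_i=0$ by $2t_{ij}$ gives
\[
2c_0t_{ij}+c_j(1+t_{ij}^2)=0\qquad(i\in I).
\]
In (M0) this gives $c_j=0$. In (M1) the $t_{ij}$ are $s\ge3$ distinct elements of $F$, by freeness, so $c_0=c_j=0$. In both cases $\eta=0$, and so $\xi=0$.
\end{proof}

\subsection{Distinct neurons are free: the model without biases}

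\begin{lemma}\label{lem:free0}
In \emph{(M0)}, the set of all $k$ neurons is free, and the entries of $\Xi=\diag(r)X$ are algebraically independent.
\end{lemma}

\begin{proof}
Write $T=(t_j)_j$ and $W=(w_j)_j$. The equations \eqref{eq:node} become $T^\top r=0$ and $\Xi^\top g_j=0$. The matrix $\Xi$ has rank $d$, and $\R(X,r)=\R(\Xi,r)$.

\emph{Step 1: a lower bound.} Lemma~\ref{lem:ax}(a) and \eqref{eq:rank} give
\[
\td\R(X,r,W,T)\ge\ldim(z)+sd+s-\rho .
\]
Over $\R(\Xi,T)$ the vector $r$ satisfies $\rho$ independent linear equations, so it contributes at most $s-\rho$. Therefore
\begin{equation}\label{eq:lower}
\td\R(\Xi,T)+\td\big(W/\R(X)\big)\ge\ldim(z)+sd .
\end{equation}

\emph{Step 2: a matching upper bound.} Let $\Lambda_j$ be the space of $\lambda\in\Q^s$ such that $\lambda\cdot z_j$ is a constant plus a rational combination of the $z_{il}$ with $l<j$. Put $e_j=\dim\Lambda_j$, so that $\ldim(z)=\sum_j(s-e_j)$. Put
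\[
\alpha_j=\td\big(w_j/\R(X,w_1,\dots,w_{j-1})\big),\qquad
\beta_j=\td\big(t_j/\R(\Xi,t_1,\dots,t_{j-1})\big).
\]
By \eqref{eq:generic}, $\Lambda_j$ imposes $\min(e_j,d)$ independent affine equations on $w_j$. It also imposes $e_j$ independent monomial equations on $u_j$. Separately, $\Xi^\top g_j=0$ imposes $d$ independent linear equations on $g_j$. Hence
\[
\alpha_j\le d-\min(e_j,d),\qquad \beta_j\le s-\max(e_j,d),\qquad\text{so}\quad \alpha_j+\beta_j\le s-e_j .
\]
The left side of \eqref{eq:lower} is $\td\R(\Xi)+\sum_j(\alpha_j+\beta_j)$, and $\td\R(\Xi)\le sd$. So all these inequalities are equalities:
\begin{equation}\label{eq:tight}
\td\R(\Xi)=sd,\qquad \alpha_j=d-\min(e_j,d),\qquad \beta_j=s-\max(e_j,d).
\end{equation}
It remains to show that every $e_j$ is zero.

\emph{Step 3: two consequences of equality.} Let $G=\ker\Xi^\top\subseteq F^s$. Suppose that $e_1,\dots,e_h\le d$, and let $l\le h$. By \eqref{eq:tight}, $t_l$ has transcendence degree $s-d$ over $\R(\Xi,t_{l'}:l'\le h,\ l'\neq l)$. This has two consequences.
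\begin{enumerate}
\item[(P1)] The entries of $t_l$ are algebraically independent over $\R$. Indeed $\td\R(\Xi,t_l)=sd+s-d$, while $\Xi^\top g_l=0$ gives $\td(\Xi/\R(t_l))\le sd-d$.
\item[(P2)] For each $\gamma\in G$ there is a derivation $D_{l,\gamma}$ that kills $\Xi$ and the $t_{l'}$ with $l'\le h$, $l'\ne l$, and satisfies $D_{l,\gamma}g_l=\gamma$. Indeed, the coordinates of $g_l$ in a basis of $G$ defined over $\R(\Xi)$ are algebraically independent over the field above.
\end{enumerate}
By \eqref{eq:Dg}, $D_{l,\gamma}u_{il}/u_{il}=-\gamma_i/(t_{il}g_{il})$.

Now suppose that some $e_j>0$, and take the first such $j$.

\emph{Step 4: the case $e_j\le d$.} There is a constant monomial $\prod_{i,\,l\le j}u_{il}^{\lambda_{il}}$ in which some $\lambda_{ij}\ne0$. Use Step 3 with $h=j$ and apply $D_{j,g_j}$. This gives $\sum_i\lambda_{ij}/t_{ij}=0$, contradicting (P1).

\emph{Step 5: if $e_j>d$, then $w_j=\sum_{l<j}q_lw_l$ with $q_l\in\Q$.} The earlier neurons form a free set. So there are unique $\Q$-linear maps $A_l:\Lambda_j\to\Q^s$ and $c:\Lambda_j\to\R$ with
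\begin{equation}\label{eq:rel}
\lambda^\top Xw_j=\sum_{l<j}(A_l\lambda)^\top Xw_l+c(\lambda).
\end{equation}
Extend this identity linearly to $\lambda\in\Lambda_j\otimes\R(X)$. By \eqref{eq:tight}, the entries of $w_1,\dots,w_{j-1}$ are algebraically independent over $\R(X)$. Hence
\begin{equation}\label{eq:impl}
X^\top\lambda=0\quad\Longrightarrow\quad X^\top A_l\lambda=0\ \ (l<j)\quad\text{and}\quad c(\lambda)=0 .
\end{equation}
By specialization, \eqref{eq:impl} holds for all $\lambda\in\Lambda_j\otimes\R$ and all real $X$ outside a proper algebraic set.

The real pairs $(\lambda,X)$ with $0\ne\lambda\in\Lambda_j\otimes\R$ and $X^\top\lambda=0$ form a vector bundle over $(\Lambda_j\otimes\R)\setminus\{0\}$. This is a connected analytic manifold, and it projects onto all $X$ because $e_j>d$. By analytic continuation, the conclusion of \eqref{eq:impl} holds for all these pairs. So $c=0$, and $A_l\lambda$ is orthogonal to every vector orthogonal to $\lambda$. Thus $A_l\lambda$ is a multiple of $\lambda$ for every $\lambda$, which means that $A_l$ is a scalar $q_l\in\Q$. The claim now follows from \eqref{eq:rel} and \eqref{eq:generic}.

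\emph{Step 6: such a neuron is a duplicate.} Since $w_j\ne0$, some $q_l\ne0$. Use Step 3 with $h=j-1$. From $z_{ij}=\sum_lq_lz_{il}$ and \eqref{eq:Dg},
\[
D_{l,\gamma}\,g_{ij}=q_l\,\frac{t_{ij}g_{ij}}{t_{il}g_{il}}\,\gamma_i .
\]
Applying $D_{l,\gamma}$ to $\Xi^\top g_j=0$ shows that this vector lies in $G$. Any $d$ rows of $\Xi$ are independent. So every set of $d+1$ indices supports exactly one line in $G$, spanned by a vector that is nonzero at all $d+1$ indices. Taking these vectors for $\gamma$, we find that the ratio above does not depend on $i$. Thus, for each $l$ with $q_l\ne0$,
\begin{equation}\label{eq:prop}
t_j\circ g_j=\mu_l\;t_l\circ g_l\qquad\text{for some }\mu_l\in F^\times .
\end{equation}

Suppose this holds for two indices $l\ne l'$. Then $t_{1l}g_{1l}/(t_{2l}g_{2l})$ lies in $\R(t_{l'})$, so it is killed by $D_{l,g_l}$. The logarithmic derivative of $t_{il}g_{il}$ under $D_{l,g_l}$ is $\frac32-\frac1{2t_{il}^2}$. So $t_{1l}^2=t_{2l}^2$, contradicting (P1).

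Therefore $w_j=qw_l$ for a single $l$ and a rational $q\ne0$. By \eqref{eq:prop},
\[
\mu_l=\tanh''(qz_{il})/\tanh''(z_{il})\qquad(i\in I).
\]
So $\mu_l$ is algebraic over $\R(t_{1l})$ and also over $\R(t_{2l})$. By (P1) it is a constant. Since $z_{1l}$ is nonconstant, $\tanh''(qz)=\mu_l\tanh''(z)$ for all real $z$. Comparing the decay as $z\to\infty$ gives $|q|=1$. Hence $w_j=\pm w_l$, which is impossible in a configuration.
\end{proof}

\subsection{Distinct neurons are free: the model with biases}

\begin{lemma}\label{lem:free1}
In \emph{(M1)}, a set $J$ of neurons is free if $|J|+1\ge\rho$ and $s\ge2|J|+d+3$.
\end{lemma}

\begin{proof}
Let $J=\{1,\dots,p\}$. For $h\le p$ define
\[
C_h=\Big[h(d+1)-\td\big(v_1,\dots,v_h/\R(X)\big)\Big]+\Big[\ldim(z_1,\dots,z_h)-\td\R(t_1,\dots,t_h)\Big].
\]
Both brackets are nonnegative and nondecreasing in $h$. Let $\rho_1$ be the rank of $[g_1,\dots,g_p]$. Let $M_h=[\one,t_1,g_1,\dots,t_h,g_h]$, and let $\rho_2$ be the rank of $M_p$.

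By \eqref{eq:node}, $r$ satisfies $\rho_2$ independent linear equations over $\R(t_1,\dots,t_p)$. Once $r$ is adjoined, each column of $X$ satisfies $\rho_1$ independent linear equations. Comparing with Lemma~\ref{lem:ax}(a) and \eqref{eq:rank} gives
\[
\td\R(t_J)+(s-\rho_2)+d(s-\rho_1)+\td(v_J/\R(X))\ge\ldim(z_J)+sd+s-\rho .
\]
Since $\rho\le p+1$, this implies
\begin{equation}\label{eq:cost}
C_p\le d(p-\rho_1)+(2p+1-\rho_2).
\end{equation}
If $M_p$ has independent columns, then $C_p=0$. The entries of $v_J$ are then algebraically independent over $\R(X)$, so a relation $(\lambda_j)_j$ has $X^\top\lambda_j=0$ for all $j$. By \eqref{eq:generic} it is zero, and $J$ is free.

Otherwise, let $h$ be the first index for which $M_h$ has dependent columns. We derive a contradiction from two bounds on $C_h$.

\emph{Upper bound.} Suppose $g_j$ lies in the span of $g_1,\dots,g_{j-1}$. By \eqref{eq:node}, this span has dimension at most $s-d$. Define $e_j$ as in Step 2 above. Adding neuron $j$ raises the first bracket by at least $\min(e_j,d)$ and the second by at least $\max(d-e_j,0)$. So it raises $C$ by at least $d$. There are at least $p-\rho_1-1$ such indices $j>h$. Since $\rho_2\ge2h-1$, \eqref{eq:cost} gives
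\[
C_h\le d+2(p-h)+2 .
\]

\emph{Lower bound.} We show that $C_h\ge s-2h$ by adding samples one at a time. Order them so that the first $2h$ rows of $M_h$ span its row space. Then there is a nonzero polynomial
\[
P(\tau)=c_0+\sum_{l\le h}\big(c_l\tau_l+c_l'(1-\tau_l^2)\big)
\]
that vanishes at every row $t_{i\cdot}=(t_{il})_{l\le h}$, with coefficients in the field generated by the first $2h$ rows.

Let $Q=\{q\in\Q^h:\sum_lq_lw_l=0\}$. Let $\ell_i$ be the increase of $\ldim$ when row $i$ is added. The increase of $\td\R(t)$ at row $i$ is at most $\ell_i$. Fix $i>2h$. Since $q\cdot z_{i\cdot}=q\cdot z_{1\cdot}$ for $q\in Q$, we have $\ell_i\le h-\dim Q$.

Suppose $\ell_i<h-\dim Q$. Then for some $q\notin Q$, the function $q\cdot z_{i\cdot}$ is a constant plus a rational combination of entries of earlier rows. So $x_i$ satisfies a nontrivial affine equation over $\R(v_1,\dots,v_h,x_1,\dots,x_{i-1})$. The first bracket equals $h(d+1)+sd-\td\R(v_1,\dots,v_h,X)$, so each such row adds at least one to it.

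Suppose instead that $\ell_i=h-\dim Q$. The entrywise quotient $u_{i\cdot}/u_{1\cdot}$ lies in the irreducible torus $\mathbb T=\{u:u^q=1\text{ for all }q\in Q\cap\mathbb Z^h\}$, which has dimension $\ell_i$. If row $i$ raised $\td\R(t)$ by $\ell_i$, this quotient would be a generic point of $\mathbb T$ over the field of the earlier rows. Then $P$, written in the variables $u$, would vanish on the whole coset $u_{1\cdot}\mathbb T$. This coset contains $(e^{2(w_l\cdot(x_1+\xi)+b_l)})_l$ for every $\xi\in\R^d$. Evaluating at a general point of $U$, we get $P\big((\tanh(w_l\cdot x+b_l))_l\big)=0$ for all $x$, contradicting the independence of neurons. So each such row adds at least one to the second bracket.

The two bounds give $s\le2p+d+2$, contrary to the hypothesis.
\end{proof}

\subsection{End of the proof of Proposition~\ref{prop:key}}

The set of all $k$ neurons is free. In (M0) this is Lemma~\ref{lem:free0}. In (M1), suppose first that $\rho\le k$. Choose $\rho$ neurons $J$; then $\Phi_J$ has $\rho+1$ columns, which are dependent. By \eqref{eq:rank},
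\[
s\ge n+\rho-k-1\ge k+\rho+d+3\ge2\rho+d+3 .
\]
So $J$ is free by Lemma~\ref{lem:free1}, and Lemma~\ref{lem:kernel} with $\xi=0$ gives a contradiction. Hence $\rho=k+1$. Then \eqref{eq:rank} gives $s=n$, and Lemma~\ref{lem:free1} applies to all $k$ neurons.

We now check the five properties over $F$.

(R1) is Lemma~\ref{lem:kernel} with $\xi=0$.

(R2). By (R1), $\rho$ is the total number of output weights. The inequality $n\le s-\rho+\kappa$ therefore forces $s=n$ and $\kappa=\rho$.

(R3). Let $B_j\xi=0$. Differentiate $\tX^\top(r\circ g_j)=0$ in $y$ and pair with $\xi$. This gives $(g_j\circ\tX\xi)\cdot\partial_yr=0$. By Lemma~\ref{lem:labels}, $g_j\circ\tX\xi$ lies in the column space of $\Phi$. Lemma~\ref{lem:kernel} gives $\xi=0$.

(R4). Let $H$ be the Hessian and $\mathcal J$ the Jacobian of $\theta\mapsto(f_\theta(x_i))_i$. Differentiating $\nabla R=0$ in $y$ gives $H\,\partial_y\theta=\mathcal J^\top$. So every $(\alpha,\xi)\in\ker H$ lies in $\ker\mathcal J$. By \eqref{eq:hess} and \eqref{eq:node}, $H$ is $\mathcal J^\top\mathcal J$ plus the diagonal blocks $a_jB_j$. Hence $a_jB_j\xi_j=0$, so $\xi=0$. Then $\Phi\alpha=0$, so $\alpha=0$.

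(R5). We have $X^\top r=\Xi^\top\one$, which is nonzero by Lemma~\ref{lem:free0}. \qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take data as in Proposition~\ref{prop:key}.

(i) An element of $\cD$ is a configuration. Its vectors $t_j$ are independent and orthogonal to $r\ne0$, so $k\le n-1$. By (R4), the irreducible non-interpolating critical points of each width form a discrete definable set, which is finite. The $B_j$ are invertible by (R3). If there were a further node, adding it with output weight zero would give a configuration violating (R2).

(ii) The stated parameters are critical by \eqref{eq:grad}. Conversely, let $\theta$ be a non-interpolating critical point. By \eqref{eq:grad}, its non-silent neurons with $w\ne0$ sit at nodes. Merging those that agree up to sign, and dropping all other neurons, gives a configuration $\vartheta$ with the same function. By (R2), $\vartheta\in\cD$. By (R5) and \eqref{eq:grad}, every neuron of $\theta$ with $w=0$ is silent. Every silent neuron satisfies $\varphi_r(w)=0$ by \eqref{eq:grad}.
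\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hess} and \ref{thm:bias}]
We use the standard decomposition of the Hessian under splitting (cf.\ \cite{fa,simsek,dls26}). For the non-silent copies of neuron $j$, put
\[
\bar\xi_j=a_j^{-1}\sum_la_{jl}\xi_{jl},\qquad \eta_{jl}=\xi_{jl}-\bar\xi_j .
\]
Let $\bar\alpha_j$ be the sum of the $\alpha$'s of all neurons at $v_j$, silent or not. Since $\sum_la_{jl}\eta_{jl}=0$,
\[
\sum_la_{jl}\,\xi_{jl}^\top B_j\xi_{jl}=a_j\,\bar\xi_j^\top B_j\bar\xi_j+S_j(\eta),\qquad S_j(\eta)=\sum_la_{jl}\,\eta_{jl}^\top B_j\eta_{jl}.
\]
The left side is nondegenerate by (R3). So $S_j$ is nondegenerate on $\{\sum_la_{jl}\eta_{jl}=0\}$, with index $\sum_l\ind(a_{jl}B_j)-\ind(a_jB_j)$.

For a silent neuron that is not at a node, $\nabla\varphi_r\ne0$; when $w=0$ this is (R5). Its variable $\xi$ enters \eqref{eq:hess} only through the term $2\alpha\,\nabla\varphi_r\cdot\xi$. A shift of the coordinate $\nabla\varphi_r\cdot\xi$ absorbs all other terms containing this $\alpha$. The neuron therefore contributes one positive, one negative and $d-1$ zero eigenvalues.

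What is left of \eqref{eq:hess} is the Hessian form of $\vartheta$ in $(\bar\alpha,\bar\xi)$, which is nondegenerate, plus $\sum_jS_j$. The other $(m'-k)+(d+1)s_2$ variables do not appear. This proves both formulas.

If there is no silent neuron, the kernel of the Hessian is the tangent space of the affine family of splittings, all of which are critical. By the Morse--Bott lemma, $\theta$ is then a local minimum exactly when its index is zero. If there is a silent neuron, we argue as in \cite{zzl}. The analytic function $\varphi_r$ is not identically zero, by (R5). Moving the input weight of the silent neuron thus gives arbitrarily close non-critical points with the same loss, so $\theta$ is not a local minimum.

In (M1), Proposition~\ref{prop:key} and (O1) give nondegeneracy and finiteness. The computation without silent neurons is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stag}]
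Suppose there is a sequence of counterexamples with $\eta\to0$. Pass to a subsequence along which the measures $\sum_la'_l\delta_{w'_l}$ and $\sum_l|a'_l|\delta_{w'_l}$ converge weakly to $\mu$ and $\nu$. Then $|\mu|\le\nu$. The output functions converge to $\int\tanh(w\cdot x)\,d\mu(w)$ uniformly on $|x|\le K$, and the residuals converge to some $r\ne0$. By \eqref{eq:grad},
\[
\int\big(|\varphi_r|+|\nabla\varphi_r|\big)\,d\nu=0 .
\]
So $\nu$ is supported on the nodes of $r$, and possibly at $0$ if $\nabla\varphi_r(0)=0$. The nodes are finite in number by Lemma~\ref{lem:finite}. The limit function is therefore that of a configuration containing one node from each pair $\pm w$. By (R2) this configuration is some $\vartheta\in\cD$, and by (R5) $\nu$ has no mass at $0$. Both conclusions then hold far along the sequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
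(i) Fix $0<\omega_1<\dots<\omega_k$ and a generic $\zeta\in\R^n$. We use the independence of neurons and $n\ge2k+1$. They allow us to choose $r$ with no zero entry, orthogonal to all $\tanh(\omega_j\zeta)$ and $\zeta\circ\tanh'(\omega_j\zeta)$, and orthogonal to no $\zeta\circ\zeta\circ\tanh''(\omega_j\zeta)$.

Let $Y$ be the orthogonal complement of the $k$ vectors $r\circ\tanh'(\omega_j\zeta)$. It contains $\zeta$. Each quadratic form $\diag(r\circ\tanh''(\omega_j\zeta))$ is nondegenerate on $\R^n$, so it has rank at least $n-2k\ge d$ on $Y$. It is also nonzero at $\zeta$. Let $X$ have first column $\zeta$ and $d-1$ further generic columns in $Y$. Then the points $w_j=(\omega_j,0,\dots,0)$ are nodes of $r$, the $B_j$ are invertible, and the $t_j$ are independent.

Give every neuron the output weight $a>0$, and put $y=a\sum_jt_j-r$. After rescaling each $\xi_j$ by $a^{-1/2}$, the form \eqref{eq:hess} tends to $|\Phi\alpha|^2+\sum_j\xi_j^\top B_j\xi_j$ as $a\to0$. So for small $a$ we have a nondegenerate, irreducible, non-interpolating critical point. By the implicit function theorem it persists for all nearby data.

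(ii) For almost every $X$, the space $\ker X^\top$ is spanned by one vector $\lambda$ with no zero entry. Split the samples into $q$ triples. On each triple, the odd function $\sum_i\lambda_i\sinh(2z_i)$ has a zero on the unit circle of the plane $\sum_i\lambda_iz_i=0$. Join these zeros into a vector $z\in\R^n$, and put $r_i=\lambda_i\cosh^2z_i$.

Change the sign of $z$ on any set of triples. The resulting vector $z'$ is orthogonal to $\lambda$, so $z'=Xw$ for some $w\neq0$. Then
\[
\varphi_r(w)=\tfrac12\sum_i\lambda_i\sinh(2z_i')=0,\qquad \nabla\varphi_r(w)=X^\top\lambda=0 .
\]
This gives $2^{q-1}$ nodes that are distinct up to sign. With all output weights equal to one and $y=\sum_jt_j-r$, they form an irreducible non-interpolating critical point.
\end{proof}

\end{document}
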